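# Sharp Churn Thresholds for Randomized Congestion Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the congestion control model of Feldmann, Götte and Scheideler. Clients ping a server with individual probabilities. The server hears at most $\sigma$ pings per round and can change the probabilities of only those clients. It must keep the sum of all probabilities in a constant interval $[L,R]$. A client is *starved* if its probability is below $\gamma/n$, where $\gamma<R$ is a constant and $n$ is the current number of clients.

We ask how fast clients may leave without notice. An adversary keeps $n$ between $\ln^3N$ and $N$ and removes at most $\lambda$ clients per round, up to bursts of size $\ln^2N$. Newcomers get their first probability from the server. Let $g=\mathbb E[\min\{\mathrm{Poisson}(R),\sigma\}]$. For an expected holding time of $N^c$ with constant $c>1$, we determine the largest tolerable $\lambda$ up to a factor $1+o(1)$.

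If no client may starve, the threshold is $(1-\gamma/R)g/(c\ln N)$. If only a constant fraction $f<1$ must be kept from starving, it is $g/\ln N$ against an adaptive adversary and $g/(f\ln\ln N)$ against an oblivious one. The lower bounds allow the server unlimited memory. They are matched by a server with one counter, which in the last case also admits clients at random.

## 1 Introduction

A server with a small inbox wants each of its $n$ clients to ping it with probability about $1/n$ per round. It does not know $n$, and it can talk to a client only by answering a ping. Feldmann, Götte and Scheideler [FGS19] introduced this problem for peer-to-peer systems and gave a *loosely self-stabilizing* protocol for it. Their protocol reaches a good state from any initial state and then keeps the server busy and the probabilities fair for polynomially many rounds.

Their set of clients is fixed, whereas peers come and go. Self-stabilization gives recovery once the changes stop. It says nothing about whether the system works while they continue.

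Departures cause a particular difficulty in this model, because a client's probability also determines how soon that probability can be corrected. When the population grows, old probabilities are too large, so their owners ping soon. When it shrinks, old probabilities are too small, so the clients most in need of an update are the least likely to get one.

In this paper we determine how much churn the model tolerates. Arrivals at a small constant rate are harmless. No constant departure rate is tolerable, even if clients leave in random order and the server has to treat only one percent of them fairly. For that task the critical rate is of order $1/\ln\ln N$. We find the critical rate, with its leading constant, for both full and partial fairness and for both oblivious and adaptive adversaries.

## 2 Model and Definitions

### 2.1 System Model

**Rounds.** In round $t=0,1,\dots$ there is a set $V_t$ of $n_t$ clients with unique identifiers. Client $v$ holds a probability $p_t(v)$, and $P_t=\sum_{v\in V_t}p_t(v)$. The capacity $\sigma\ge1$ is a constant integer. A round has three steps.

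1. Every client $v$ independently pings with probability $p_t(v)$. If at most $\sigma$ clients ping, all of them are *heard*. Otherwise a uniformly random set of $\sigma$ of them is heard.
2. The server sees the identifiers and probabilities of the heard clients and may give each of them a new probability.
3. An adversary removes and adds clients. The server is not told about departures. A newcomer receives its first probability from the server, in a handshake that does not count against $\sigma$.

The first two steps are those of [FGS19]. A client that returns counts as a new client.

**Churn.** Let $N$ be large, $B=\lceil\ln^2N\rceil$ and $n_{\min}=\lceil\ln^3N\rceil$. A *$(\lambda,\mu)$-adversary* keeps $n_t\in[n_{\min},N]$. In every interval $I$ of rounds it removes at most $\lambda|I|+B$ clients and adds at most $\mu|I|+B$. An *oblivious* adversary fixes its schedule in advance, knowing the protocol but none of its random choices. An *adaptive* adversary sees the entire past.

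Asymptotics are for $N\to\infty$. We write *w.o.p.* (with overwhelming probability) for probability $1-N^{-\omega(1)}$. A w.o.p. statement about all rounds refers to the rounds up to an arbitrary fixed power of $N$.

### 2.2 Problem Statement

Fix constants $0<L<R$, $0<\gamma<R$, $0<f\le1$ and $c>1$.

**Definition 2.1 (Busyness).** Round $t$ is *busy* if $P_t\in[L,R]$.

**Definition 2.2 (Fairness).** A client $v\in V_t$ is *starved* if $p_t(v)<\gamma/n_t$. Round $t$ is *$f$-fair* if at least $fn_t$ clients are not starved.

A round is *safe* if it is busy and $f$-fair. For $f=1$ this is the safety condition of [FGS19], with the constant in their weak fairness made explicit. The *holding time* is the number of rounds before the first unsafe one.

**Definition 2.3 (Tolerable rate).** A rate $\lambda=\lambda(N)$ is *tolerable* if, for all large $N$, some protocol has expected holding time at least $N^c$ against every $(\lambda,\lambda)$-adversary of the given type. The protocol may choose the initial values of all variables, possibly at random.

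### 2.3 Technical Contributions

If $k$ other clients ping, a given ping is heard with probability $h(k)=\min\{1,\sigma/(k+1)\}$. For a Poisson variable $K$ with mean $y$, put
$$a(y)=\mathbb E[h(K)],\qquad g(y)=y\,a(y)=\mathbb E[\min\{K,\sigma\}].$$
So $g(y)$ is the throughput at load $y$. The function $a$ is nonincreasing and 1-Lipschitz, and $g$ is continuous and increasing.

**Losses accumulate over scales.** The following heuristic explains the thresholds. Suppose a client receives probability $R/n$ when $n$ clients remain. The population can vanish within $n/\lambda$ rounds, and the client stays unheard that long with probability about $e^{-g(R)/\lambda}$. This risk does not depend on $n$, so a surviving client runs it anew on each of about $\ln N$ scales. An oblivious adversary should therefore win when $e^{-g(R)/\lambda}\ln N$ is large. An adaptive adversary can keep exactly the unlucky clients, so it should win as soon as $e^{-g(R)/\lambda}N$ is large.

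**Dealing with arbitrary servers.** A general server need not behave like this. It may hand out unequal probabilities, notice that a client has gone quiet, and lower the load to hear that client better. We handle changes of load by attacking from a round after which a quantile of the probabilities no longer drops much. We handle reactions to silence with an exact likelihood ratio between a client that has left and one that is present but unheard.

### 2.4 Our Contribution

**Theorem 2.4.** Define $\lambda^*$ by the table below. For every constant $\xi\in(0,1)$, the rate $(1-\xi)\lambda^*$ is tolerable and the rate $(1+\xi)\lambda^*$ is not.

| | oblivious adversary | adaptive adversary |
|---|---|---|
| $f=1$ | $\dfrac{(1-\gamma/R)\,g(R)}{c\ln N}$ | $\dfrac{(1-\gamma/R)\,g(R)}{c\ln N}$ |
| $f<1$ | $\dfrac{g(R)}{f\ln\ln N}$ | $\dfrac{g(R)}{\ln N}$ |

The positive results need $O(\log N)$ bits of server memory and also allow arrivals at a small constant rate. The core protocol recovers from arbitrary states while churn pauses, so it is loosely self-stabilizing. The factor $1/f$ in the lower left entry needs an additional admission rule, for which we prove only the holding time.

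Section 3 discusses related work and Section 4 presents the protocol. Section 5 states the results behind Theorem 2.4 and sketches their proofs. The appendices contain the complete proofs.

## 3 Related Work

**Congestion Control.** For a fixed population, [FGS19] obtain convergence time $\tilde O(p_{\min}^{-1}+n^3)$ and polynomial holding time with logarithmic memory, where $p_{\min}$ is the smallest initial probability. Their lower bound concerns convergence time. We know of no earlier bounds on churn in this model. The same difficulty arises in practice in RTCP, whose members report at rate proportional to $1/n$ and shorten their timers when they learn of departures [SCFJ03].

**Contention Resolution.** Our protocol adjusts a counter additively from channel feedback and uses its reciprocal as the sending probability. This idea is classical, see Kelly [Kel85] and Rivest [Riv87]. In their setting every station learns the feedback in every round. Here a client sees the counter only when it is heard.

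**Churn.** Liben-Nowell, Balakrishnan and Karger [LBK02] show that an overlay needs $\Omega(\log n)$ notifications per node and half-life to stay connected. This is the closest precedent for our thresholds of order $1/\ln N$, and the idea that one of many nodes misses all its updates already appears there. The doubly logarithmic threshold has a different cause, the accumulation of losses over scales. Bounding an adversary by a rate and a burst size follows Cruz [Cru91].

**Self-stabilization.** Loose stabilization is due to Sudo et al. [SNY+12]. It has been used to count changing populations in population protocols [DE22, KL24, DG26]. Those papers allow arbitrary changes and bound the time to recover after the last one. We require safety throughout the changes.

## 4 Protocol Description

The server keeps an estimate $m$ of $n$ and offers every client the probability $r/m$, where $r$ is slightly below $R$. If the estimate is right, a fraction of about $e^{-r}$ of the rounds is *idle*, meaning that nobody pings. The server slowly moves $m$ toward the value at which this happens.

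### 4.1 Variables and Constants

As in [FGS19], the server knows a word length $W$. We assume $N\le2^W\le N^{O(1)}$.

| Symbol | Meaning |
|---|---|
| $r$ | The target load, a constant in $(\max\{L,\gamma\},R)$ with $e^{-r}$ rational. |
| $\eta$ | The step size, a small positive rational constant. |
| $m$ | The only variable, with range $[\lceil2r\rceil,2^{W+1}]$. |

The counter $m$ is a multiple of a fixed rational number, so it takes $W+O(1)$ bits. The probability $r/m$ is transmitted by sending $m$.

### 4.2 Core Protocol

**Algorithm 1** (server, one round)

1. Give the probability $r/m$ to every heard client and every newcomer.
2. If the round was idle, set $m\leftarrow m-\eta(1-e^{-r})$. Otherwise set $m\leftarrow m+\eta e^{-r}$.
3. If $m$ has left its range, move it to the nearest endpoint.

The algorithm reads neither identifiers nor reported probabilities.

### 4.3 Random Admission

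For $f<1$ and an oblivious adversary, the server can give up on some clients deliberately. Fix $f'\in(f,1)$. Every initial client and every newcomer is *admitted* independently with probability $f'$. Algorithm 1 serves the admitted clients. The others receive the probability $2^{-\lceil(c+2)W\rceil}$ and are ignored. Initially $m$ is the number of admitted clients, and each of them holds $r/m$.

## 5 Analysis

Let $\varepsilon>0$ be a small constant. The order in which the constants are chosen is given in Appendix B.

**Definition 5.1 (Legitimate state).** A state with $n$ clients is *legitimate* if $m$ and all the numbers $r/p(v)$ lie in $[(1-2\varepsilon)n,(1+2\varepsilon)n]$.

### 5.1 Convergence Time

**Theorem 5.2.** Suppose that there is no churn and that $\varepsilon$ and then $\eta$ are small enough. Start Algorithm 1 with $n\in[n_{\min},N]$ clients, any counter value $m_0$ and any probabilities with $p_{\min}\ge N^{-O(1)}$. Then it reaches a legitimate state within $O((n+m_0+p_{\min}^{-1})\ln^2N)$ rounds, w.o.p. and in expectation.

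*Proof sketch.* First $m$ falls below $(1+2\varepsilon)n$. Since it then stays bounded, a constant fraction of the rounds must be idle, so every client is eventually heard. After that nobody is starved, and $m$ rises to $(1-2\varepsilon)n$. See Appendix C.

### 5.2 Holding Time

**Theorem 5.3.** Let $\theta>0$ be a constant and consider one of the following cases.

- (a) $f=1$, the adversary is adaptive, and $\lambda=\theta/\ln N$ with $\theta<(1-\gamma/R)g(R)/c$.
- (b) $f<1$, the adversary is adaptive, and $\lambda=\theta/\ln N$ with $\theta<g(R)$.
- (c) $f<1$, the adversary is oblivious, and $\lambda=\theta/\ln\ln N$ with $\theta<g(R)$.

There are constants $r,\varepsilon,\eta,\mu>0$ such that, from every legitimate state and against every $(\lambda,\mu)$-adversary, Algorithm 1 has holding time at least $2N^c$ with probability $1-o(1)$. With random admission, started as in Section 4.3, case (c) extends to all $\theta<g(R)/f$.

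*Proof sketch.* While few clients are starved, $m$ follows $n$ and the load stays near $r$. While that holds, a client can starve only by remaining unheard for a long time. We bound the probability of such silences for up to $\lceil\ln N\rceil$ clients at once and combine the two implications by induction. See Appendix D.

### 5.3 Tightness

**Theorem 5.4.** Consider any protocol, with unlimited memory and randomness, and any initial state. In each of the following cases, with $\theta$ constant, some $(\lambda,\lambda)$-adversary makes the expected holding time $o(N^c)$.

- (a) $f=1$, the adversary is oblivious, and $\lambda=\theta/\ln N$ with $\theta>(1-\gamma/R)g(R)/c$.
- (b) The adversary is adaptive, and $\lambda=\theta/\ln N$ with $\theta>g(R)$. Here busyness alone fails within $O(N\ln N)$ expected rounds.
- (c) $f<1$, the adversary is oblivious, and $\lambda=\theta/\ln\ln N$ with $\theta>g(R)/f$. Here the expected holding time is $O(N\ln\ln N)$.

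*Proof sketch.* For (a) and (c), clients leave at independent uniform times. Take a safe execution and a client that left with a small probability. The server would have seen the same had this client stayed without being heard, and we compute the relative weight of that alternative. In (a), the alternatives are unsafe and are disjoint for different clients. In (c), they are disjoint for different scales, and their total weight is impossibly large unless safe executions are rare. For (b), the adversary spares clients with small probabilities for as long as they remain unheard. See Appendix E.

Theorems 5.3 and 5.4 give Theorem 2.4, since every oblivious adversary is also an adaptive one.

## 6 Conclusion

We determined the departure rates that randomized congestion control can tolerate. The result can also be read as a formula for the holding time.

**Remark 6.1.** Let $f=1$, $\kappa=(1-\gamma/R)g(R)$ and $\lambda=\theta/\ln N$ with $0<\theta<\kappa$. By Theorem 2.4, the supremum of the exponents $c$ for which holding time $N^c$ is achievable equals $\kappa/\theta$. For a fixed population, [FGS19] can choose this exponent freely.

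We have not shown convergence from an arbitrary state while churn continues just below the threshold. Also, our lower bounds use that a client acts only through its coin. They do not cover clients with timers.

## A General Notions from Probability Theory

Conditional probabilities and means in round $u$ refer to the full history before that round. Besides the usual Chernoff bounds we use four facts.

**Lemma A.1.** Let $X_u\in[0,1]$ be determined by the end of round $u$, with conditional mean $\bar X_u$. For every constant $\zeta>0$, w.o.p. all intervals $I$ satisfy $|\sum_{u\in I}(X_u-\bar X_u)|\le\zeta|I|+B$.

*Proof.* By Azuma's inequality, one interval fails with probability at most $2\exp(-(\zeta|I|+B)^2/(2|I|))\le2e^{-2\zeta B}$. Take a union bound. ∎

**Lemma A.2.** Let $E_u$ be an event determined by the end of round $u$, with conditional probability $\alpha_u$. The probability that no $E_u$ occurs and $\sum_u\alpha_u\ge w$ is at most $e^{-w}$.

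*Proof.* The product of the factors $e^{\alpha_u}\mathbf 1[\text{not }E_u]$ is a nonnegative supermartingale. ∎

**Lemma A.3.** Suppose that any $k$ of $n$ objects are simultaneously bad with probability at most $\varphi^k$. If $\alpha n\ge2k$, then at least $\alpha n$ objects are bad with probability at most $(2\varphi/\alpha)^k$.

*Proof.* Apply Markov's inequality to the number of $k$-sets of bad objects, and use $\binom nk/\binom{\lceil\alpha n\rceil}k\le(2/\alpha)^k$. ∎

**Lemma A.4 ([LC60]).** The total variation distance between $\mathrm{Bin}(k,x)$ and $\mathrm{Poisson}(kx)$ is at most $kx^2$.

## B Drift of the Counter

We choose the constants in the order $r,\varepsilon,b,\delta,C,\eta,\mu$.

- Take $\varepsilon<1/20$ so small that $[r-5r\varepsilon,r+5r\varepsilon]\subseteq[L,R]$, that $r':=r/(1+4\varepsilon)>\gamma$, and that $a':=a(r)-7r\varepsilon>0$.
- Take $b>0$ with $e^{-r/(1+\varepsilon)}\ge e^{-r}+3b$ and $e^{-r/(1-\varepsilon)}\le e^{-r}-3b$.
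- Take $\delta$ sufficiently small in terms of all these constants, with $\delta\le1-f$ if $f<1$. Constants hidden in $O(\delta)$ depend only on $r$ and $\gamma$.
- Put $\rho=(1-e^{-\delta})e^{-9r}$ and $C=5/\rho$. Take $\eta\le\delta/(4C)$ and $\mu\le\eta b/4$.

We may assume $\lambda\le\mu$. Write $m_t$ for the counter at the start of round $t$, and $q_t=r/m_t$. The counter and the population both move slowly:
$$|s-t|\le3Cn_t\quad\Longrightarrow\quad|m_s-m_t|\le\delta n_t\ \text{ and }\ |n_s-n_t|\le\delta n_t.\tag{1}$$

A client is *contacted* in a round if it is heard or joins in that round. Let $t_0=\lceil2Cn_0\rceil$. For $t\ge t_0$ we have $\lceil Cn_t\rceil\le t$, because $n_t\le n_0+\mu t+B$. For such $t$, call $v\in V_t$ *stale* if it was not contacted in the preceding $\lceil Cn_t\rceil$ rounds. The next two lemmas hold for every initial state.

**Lemma B.1.** W.o.p., in every round $t\ge t_0$ with $m_t\ge n_t/2$, the stale clients have total probability at most $\delta$. Consequently,
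$$P_t\le n_tq_t+O(\delta)\quad\text{and}\quad\sum_vp_t(v)^2=O(\delta).\tag{2}$$
If in addition at most $\delta n_t$ clients are starved, then
$$\sum_v|p_t(v)-q_t|=O(\delta).\tag{3}$$

*Proof.* For $u\ge s$, let $X^s_u$ indicate that some client heard in round $u$ was not contacted in rounds $s,\dots,u-1$. Each such client belongs to $V_s$ and is counted once, so $\sum_uX_u^s\le n_s$. Apply Lemma A.1 with $\zeta=\rho/2$ to each of these sequences.

Suppose that the first claim fails at $t$. Let $s=t-\lceil Cn_t\rceil$ and $u\in[s,t)$. The clients not contacted in rounds $s,\dots,u-1$ include those stale at $t$, so their total probability exceeds $\delta$. By (1), there are at most $2n_t$ other clients, each with probability at most $4r/n_t$. The probability that a client of the first kind pings and none of the second kind does is therefore at least
$$(1-e^{-\delta})(1-4r/n_t)^{2n_t}\ge\rho.$$
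Hence $\sum_uX_u^s\ge\rho Cn_t/2-B>2n_t\ge n_s$, a contradiction.

By (1), every client that is not stale has probability $(1+O(\delta))q_t$. Since $n_tq_t\le2r$, this gives (2). At most $\delta n_t/\gamma$ stale clients are not starved. Under the additional hypothesis there are thus $O(\delta n_t)$ stale clients, which gives (3). ∎

Put $\Delta_t^+=m_t-(1+\varepsilon)n_t$ and $\Delta_t^-=(1-\varepsilon)n_t-m_t$.

**Lemma B.2.** W.o.p. the following hold for all $t_0\le s<t$.

- (i) If $\Delta_u^+\ge0$ for all $u\in[s,t)$, then $\Delta_t^+\le\Delta_s^+-\eta b(t-s)/2+3B$.
- (ii) Suppose that in every round $u\in[s,t)$ we have $\Delta_u^-\ge0$, $m_u\ge n_u/2$ and at most $\delta n_u$ starved clients. Then the same inequality holds for $\Delta^-$.

*Proof.* Round $u$ is idle with conditional probability $\pi_u=\prod_v(1-p_u(v))$, and
$$e^{-P_u}-\sum_vp_u(v)^2\le\pi_u\le e^{-P_u}.$$
In case (i), (2) gives $P_u\le r/(1+\varepsilon)+O(\delta)$ and hence $\pi_u\ge e^{-r}+2b$. In case (ii), (3) gives $P_u\ge r/(1-\varepsilon)-O(\delta)$ and hence $\pi_u\le e^{-r}-2b$.

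Apply Lemma A.1 to the idle rounds with $\zeta=b$. The counter falls in case (i), and rises in case (ii), by at least $\eta b(t-s)-B$. Line 3 of the algorithm can act only in case (i), where it lowers $m$ further. Meanwhile $(1\pm\varepsilon)n$ changes by at most $2\mu(t-s)+2B$, and $2\mu\le\eta b/2$. ∎

## C Proof of Theorem 5.2

Let $M=n+m_0+p_{\min}^{-1}$. All statements below hold w.o.p.

**Phase I: Upper bound on the counter.** By Lemma B.2(i), $\Delta^+$ is negative in some round $t_1\ge t_0$ with $t_1=O(M)$, and afterwards it never exceeds $3B+1$. So $m\le(1+2\varepsilon)n$ from $t_1$ on. Before that, $m\le m_0+t_1$. Hence all probabilities are $\Omega(1/M)$ at all times.

**Phase II: Every client is heard.** Let $\tau=\lceil C'MB\rceil$ for a large constant $C'$, and let $I$ be any interval of $\tau$ rounds from $t_1$ on. During $I$ the counter gains at most $2n$ and does not reach its upper limit. So $I$ contains at least $e^{-r}\tau-2n/\eta$ idle rounds. Lemma A.1 with a small $\zeta$ gives
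$$\sum_{u\in I}\pi_u\ge e^{-3r/2}\tau.\tag{4}$$
A client $v$ is the only one to ping in round $u$ with probability at least $p_u(v)\pi_u$. For large $C'$, these probabilities sum to at least $B$ over $I$. By Lemma A.2, every client is heard in every such interval. From $t_2=t_1+\tau$ on, all probabilities are therefore at least $r/((1+2\varepsilon)n)$, and nobody is starved.

**Phase III: Lower bound on the counter.** Suppose that $m<0.6n$ throughout $[t_2,t_2+2\tau)$. In the second half of this interval all probabilities exceed $r/(0.6n)$. Then $\pi_u\le e^{-5r/3}$, contradicting (4). So $m$ reaches $0.6n$ in this interval.

By Lemma B.2(ii), the counter then stays above $n/2$, reaches $(1-\varepsilon)n$ within $O(n)$ rounds, and stays above $(1-2\varepsilon)n$ afterwards. After $\tau$ further rounds every client has been heard again, and the state is legitimate.

For the expectation, restart the argument if it fails. A failure has probability $N^{-\omega(1)}$, and $M$ is bounded by a fixed power of $N$ in every reachable state. ∎

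## D Proof of Theorem 5.3

The execution starts in a legitimate state. Call round $t$ *calibrated* if
$$|m_t-n_t|\le3\varepsilon n_t\quad\text{and}\quad\sum_v|p_t(v)-r/n_t|\le5r\varepsilon.$$
A calibrated round is busy.

### D.1 Few Starved Clients Imply Calibration

**Lemma D.1.** W.o.p. the following holds for all $t$. If at most $\delta n_u$ clients are starved in each round $u\le t$, then round $t$ is calibrated.

*Proof.* For $t\le t_0$, (1) shows that $m_t$ and all the numbers $r/p_t(v)$ are within $(2\varepsilon+O(\delta))n_t$ of $n_t$. This suffices.

For $t>t_0$ we use induction. Suppose that $\Delta_t^+\ge0$, and let $s\ge t_0$ be least such that $\Delta^+\ge0$ throughout $[s,t]$. Then $\Delta_s^+\le1.5\varepsilon n_s$. For $s=t_0$ this follows from the first paragraph. For $s>t_0$ it holds because $\Delta^+_{s-1}<0$ and one round changes $\Delta^+$ by $O(B)$. Since $n_s\le n_t+\mu(t-s)+B$, Lemma B.2(i) yields
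$$\Delta_t^+\le1.5\varepsilon n_t+4B\le2\varepsilon n_t.$$
The same argument bounds $\Delta_t^-$, because the induction hypothesis gives $m_u\ge n_u/2$ for $u<t$. Thus $|m_t-n_t|\le3\varepsilon n_t$. It follows that $n_t|q_t-r/n_t|\le4r\varepsilon$, and (3) completes the proof. ∎

### D.2 Long Silences Are Rare

The *age* of $v\in V_t$ is $\ell=t-s$, where $s$ is the round after its last contact, or $s=0$ if there was none. Suppose that all rounds before $t$ are calibrated. When $v$ received its probability, there were at most $n_t+\lambda(\ell+1)+B$ clients. Hence
$$\frac{r'}{n_t+\lambda\ell}\le p_t(v)\le\frac{2r}{n_{\min}}.\tag{5}$$
If $v$ is starved, then $p_t(v)n_t<\gamma$, so
$$p_t(v)\,\ell>\frac{r'-\gamma}{\lambda}\quad\text{and}\quad\lambda\ell>\frac{r'-\gamma}{\gamma}\,n_t.\tag{6}$$

We say that $v\in V_s$ is *$w$-silent from $s$* if it is present and unheard for $\lceil w/p_s(v)\rceil$ rounds starting with round $s$, and all rounds from $0$ to the last of these are calibrated.

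**Lemma D.2.** Let $k\le\lceil\ln N\rceil$. Fix rounds $s_1,\dots,s_k$ and numbers $w_1,\dots,w_k>0$. Let $v_i\in V_{s_i}$ be determined by the history before round $s_i$. The probability that the $v_i$ are distinct and each is $w_i$-silent from $s_i$ is at most $\exp(-a'\sum_iw_i)$. This also holds conditionally on the history before round $\min_is_i$.

*Proof.* Suppose that rounds $0,\dots,u$ are calibrated. Couple each client's coin with a coin of bias $r/n_u$ and apply Lemma A.4. The number of pings by all clients but one is then within total variation distance $5r\varepsilon+o(1)$ of $\mathrm{Poisson}(r)$. So each ping is heard with probability at least $a(r)-6r\varepsilon$.

Let $Q_u$ be the total probability of those $v_i$ that are present and required to be unheard in round $u$. By (5), $Q_u\le2rk/n_{\min}=o(1)$. By inclusion–exclusion, one of them is heard with probability at least
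$$(a(r)-6r\varepsilon)Q_u-Q_u^2\ge a'Q_u.$$
On the event in the lemma this never happens, and $\sum_uQ_u\ge\sum_iw_i$. Apply Lemma A.2. ∎

### D.3 Calibration Implies Few Starved Clients

Let $H=\lceil2N^c\rceil$. We show that with probability $1-o(1)$ the following holds for all $t\le H$:

> $(*)$ If all rounds before $t$ are calibrated, then at most $\delta n_t$ clients are starved in round $t$, and none in case (a).

Together with Lemma D.1, induction on $t$ then shows that all these rounds are calibrated and safe. When choosing constants below, we use that $a'r'\to g(R)$ and $a'(r'-\gamma)\to(1-\gamma/R)g(R)$ as $r\to R$ and $\varepsilon\to0$.

**Case (a).** Choose $r$ and $\varepsilon$ with $a'(r'-\gamma)>c\theta$. By (6), a starved client is $((r'-\gamma)/\lambda)$-silent from round $0$ or from the round after a contact. There are at most $N$ initial clients, and each round has at most $\sigma+B+1$ contacts. By Lemma D.2, $(*)$ fails with probability
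$$O(N^cB)\cdot N^{-a'(r'-\gamma)/\theta}=o(1).$$

**Preparation for (b) and (c).** Choose $r$ and $\varepsilon$ with $a'r'/(1+2\varepsilon)^2>\theta$. Put $k=\lceil\ln N\rceil$ and
$$w_1=\frac{r'-\gamma}{(1+2\varepsilon)\lambda},\qquad w_2=\frac{r'}{(1+2\varepsilon)^2\lambda}.$$
Suppose that all rounds before $t$ are calibrated and that $v$ is starved in round $t$, with age $\ell$. Let $z\le\ell$ be the largest number of the form $\lfloor(1+\varepsilon)^j\rfloor$. Since $\ell$ is large by (6), we have $\ell\le(1+2\varepsilon)z$. There are two possibilities.

- The value $z$ is *short*, meaning $\lambda z\le n_t/\varepsilon$. By (6), $v$ is $w_1$-silent from $t-z$. Also by (6), only $O(1)$ short values can occur for a given $n_t$.
- The value $z$ is *long*, meaning $\lambda z>n_t/\varepsilon$. By (5), $p_t(v)\ge r'/((1+\varepsilon)\lambda\ell)$, so $v$ is $w_2$-silent from $t-z$. There are $O(\ln N)$ long values, because $z\le H$.

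**Case (b).** Here $e^{-a'w_1}=N^{-\Omega(1)}$ and $e^{-a'w_2}=N^{-1-\Omega(1)}$. Fix $s$ and condition on the history before it. By Lemma D.2, the probability that $k$ clients are $w_2$-silent from $s$ is at most $(Ne^{-a'w_2})^k$. By Lemmas D.2 and A.3, the probability that at least $n_s/\ln N$ clients are $w_1$-silent from $s$ is at most $(2e^{-a'w_1}\ln N)^k$. Both bounds are $N^{-\omega(1)}$, so w.o.p. neither event occurs for any $s$.

For short $z$ we have $n_{t-z}\le n_t+\lambda z+B=O(n_t)$. The number of starved clients is therefore $O(n_t/\ln N+k\ln N)=o(n_t)$.

**Case (c).** The schedule is fixed, so $V_t$ is deterministic. Fix $k$ of its clients and sum the bound of Lemma D.2 over their possible values of $z$. The probability that all of them are starved in round $t$, with all earlier rounds calibrated, is at most $\varphi^k$, where
$$\varphi=O(1)\,e^{-a'w_1}+O(\ln N)\,e^{-a'w_2}.$$
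Now $w_1\to\infty$ and $e^{-a'w_2}=(\ln N)^{-1-\Omega(1)}$, so $\varphi=o(1)$. By Lemma A.3, $(*)$ fails at $t$ with probability at most $(2\varphi/\delta)^k=N^{-\omega(1)}$.

**Random admission.** Let $\theta<g(R)/f$, and choose $f<f'<f''<1$ with $f''\theta<g(R)$. The schedule is independent of the admissions. By Hoeffding's inequality, w.o.p. each round has $(1+o(1))f'n_t$ admitted clients, and at most $f''\lambda|I|+2B$ admitted clients leave in each interval $I$.

The proof of case (c) uses only $B=\Theta(\ln^2N)$ and $n_{\min}=\Theta(\ln^3N)$, so it applies to the admitted clients alone. With probability $1-O(1/N)$, no other client pings by round $H$, and the other clients add only $o(1)$ to the load, which is harmless if we take $r+5r\varepsilon<R$. Finally, at least $(1-\delta-o(1))f'n_t$ clients have probability at least $\gamma/n_t$. For small $\delta$ this exceeds $fn_t$. ∎

## E Lower Bounds

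In this appendix $\varepsilon\in(0,f/4)$ is a new, sufficiently small constant, and $J=\lceil R/\varepsilon\rceil$. Constants in $O(\varepsilon)$ do not depend on $\varepsilon$. Other hidden constants may.

The adversary alternates between pauses and attacks. A pause lasts $N\lceil1/\lambda\rceil$ rounds, has no departures, and refills the population to $N$. An attack lasts $O(N/\lambda)$ rounds and has no arrivals. Because the pauses are long, the whole schedule respects the rate bound if each attack does. If each attack violates safety with probability at least $\alpha$, whatever happened before it, then
$$\mathbb E[\text{holding time}]=O\!\left(\frac{N}{\lambda\alpha}\right).\tag{7}$$
We analyze one attack, condition on its past, and number its rounds from $1$.

### E.1 The Random Descent

Let $T=\lceil N/((1-\varepsilon)\lambda)\rceil$, $\Lambda_t=T-t+1$ and $\nu_t=N\Lambda_t/T$. The attack ends with the last round $T^*$ for which $\nu_{T^*}\ge\sqrt N$. For each client $v$ the adversary independently draws a uniform $D_v\in\{1,\dots,T\}$. If $D_v<T^*$, then $v$ leaves at the end of round $D_v$. Thus $\mathbb E[n_t]=\nu_t$ for $t\le T^*$.

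The number $X$ of departures in an interval $I$ satisfies
$$\mathbb E[e^{\varepsilon X}]\le\exp\big((1-\varepsilon)\lambda|I|(e^\varepsilon-1)\big)\le e^{\varepsilon\lambda|I|}.$$
So $X>\lambda|I|+B$ has probability at most $e^{-\varepsilon B}$. By the Chernoff bound, w.o.p. also
$$|n_t-\nu_t|\le\nu_t^{2/3}\quad\text{for all }t\le T^*.\tag{8}$$
Hence the schedule is legal w.o.p. The adversary conditions on legality. This changes probabilities by $N^{-\omega(1)}$, so we may analyze the unconditioned schedule.

Let $k_t=\lceil(f-2\varepsilon)\nu_t\rceil$, let $x_t$ be the $k_t$-th largest probability in round $t$, and put $y_t=k_tx_t$. Let $K_t$ be the number of pings in round $t$. In a safe round, $y_t\le P_t\le R$. Since $K_t$ dominates $\mathrm{Bin}(k_t,x_t)$, Lemma A.4 gives
$$\mathbb E[h(K_t)\mid\text{history}]\le a(y_t)+o(1).\tag{9}$$

A client is *low* in round $s$ if its probability lies in $[\gamma/n_s,x_s]$. It is a *witness* for $s$ if, in addition, it leaves within the $\lfloor\varepsilon\nu_s/(4\sigma)\rfloor$ rounds starting with $s$ and is not heard in these rounds.

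**Lemma E.1.** W.o.p., every safe round $s$ with $\nu_s\ge N^{2/3}$ has $\Omega(\lambda\nu_s)$ witnesses.

*Proof.* Condition on a history in which round $s$ is safe and $n_s$ satisfies (8). By $f$-fairness, at least $\varepsilon\nu_s$ clients are low. At most $\varepsilon\nu_s/4$ clients are heard during the window. So until $\varepsilon\nu_s/4$ witnesses have appeared, at least $\varepsilon\nu_s/2$ low clients are present and unheard.

Given the past, each present client independently leaves at the end of round $u$ with probability $1/\Lambda_u\ge1/\Lambda_s$. Until that many witnesses have appeared, each round therefore yields one with conditional probability at least $1-e^{-\varepsilon\nu_s/(2\Lambda_s)}=\Omega(\lambda)$. Compare with a binomial variable and apply the Chernoff bound. ∎

Call the descent *good* if all its rounds are safe and three w.o.p. events hold: (8), the conclusion of Lemma E.1, and the conclusion of Lemma A.1 for $X_u=h(K_u)$ and $\zeta=\varepsilon$.

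Call round $s$ a *trough* if $y_u\ge y_s-\varepsilon$ for all $u\in[s,T^*]$ with $\nu_u\ge\varepsilon\nu_s$.

**Lemma E.2.** In a good descent the following hold.

- (i) For every round $s_0$ there is a trough $s\ge s_0$ with $\nu_s\ge\varepsilon^J\nu_{s_0}$.
- (ii) Let $s$ be a trough with $\nu_s\ge N^{2/3}$, let $p\le x_s$, and let $s\le t\le T^*$. Then
$$\prod_{u=s}^t\big(1-p\,h(K_u)\big)\ge\exp\left(-\frac1{f\lambda}\Big(g(R)\,\frac{t-s+1}{\Lambda_s}+O(\varepsilon)\Big)\right).$$

*Proof.* (i) Start at $s_0$. While the current round is not a trough, move to a round that shows this. Each move lowers $y\in[0,R]$ by more than $\varepsilon$ and multiplies $\nu$ by at least $\varepsilon$. So there are at most $J$ moves.

(ii) At most $\varepsilon\Lambda_s$ rounds have $\nu_u<\varepsilon\nu_s$. In the other rounds of $[s,t]$, the conditional mean of $h(K_u)$ is at most $a(y_s)+\varepsilon+o(1)$ by (9). Therefore
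$$\sum_{u=s}^th(K_u)\le(t-s+1)\,a(y_s)+4\varepsilon\Lambda_s.$$
Moreover, $x_s\Lambda_s=y_s\Lambda_s/k_s\le(1+O(\varepsilon))\,y_s/(f\lambda)$, and $y_sa(y_s)=g(y_s)\le g(R)$. Since $x_s=o(1)$, each factor in the product is at least $\exp(-(1+o(1))x_sh(K_u))$. Combining these bounds proves the claim. ∎

### E.2 Departed Clients and Unheard Clients

Fix a client $v$. Its *record* consists of

- the server's random bits,
- the values $D_w$ for $w\ne v$, and
- for each round $u\le T^*$, the set of clients other than $v$ that ping and the set of all clients that are heard.

The record determines everything the server sees and does. In particular, it determines the last round $j$ in which $v$ is heard, with $j=0$ if there is none, and the *final probability* $p$ that $v$ holds after round $j$. The record and $D_v$ together determine all sets $V_t$ and all probabilities.

For $d'\in(D_v,T]$, the *prolongation to $d'$* keeps the record and replaces $D_v$ by $d'$. Its *weight* is
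$$\prod_{u=D_v+1}^{\min\{d',T^*\}}\big(1-p\,h(K_u)\big),$$
with $K_u$ taken from the original execution.

**Lemma E.3.** Let $E$ be an event on which $D_v$ takes at most $A$ values, and let $F$ be an event determined by the record and $D_v$. Suppose that every execution in $E$ has at least $A'$ prolongations that lie in $F$ and have weight at least $\beta$. Then
$$\Pr[F]\ge\beta\,\frac{A'}A\,\Pr[E].$$

*Proof.* Fix a record. Let $K'_u$ be the number of clients other than $v$ that ping in round $u$. Condition on the server's bits, on the other departure times, and on $D_v=d$, where $d\ge\max\{j,1\}$. The probability of the rest of the record is a product over rounds. The factors for the other clients' pings do not depend on $d$. Neither do the factors for the heard sets up to round $j$.

Consider a round $u>j$. If $v$ is absent, the heard set is a uniform subset of size $\min\{K'_u,\sigma\}$ of the other pinging clients. If $v$ is present, it is unheard with probability $1-p\,h(K_u')$. Given that it is unheard, the heard set has the same uniform distribution, by symmetry. Since $D_v$ is uniform, Bayes' rule gives
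$$\psi(d):=\Pr[D_v=d\mid\text{record}]\ \propto\prod_{u=j+1}^{\min\{d,T^*\}}\big(1-p\,h(K_u')\big)\qquad(\max\{j,1\}\le d\le T).$$

Suppose that the record occurs in $E$. Among the at most $A$ values of $D_v$ with which it does, let $d$ maximize $\psi$. Then $\Pr[E\mid\text{record}]\le A\psi(d)$. In an execution with $D_v=d$ we have $K_u=K_u'$ for $u>d$. So the prolongation to $d'$ has weight exactly $\psi(d')/\psi(d)$, and $\Pr[F\mid\text{record}]\ge A'\beta\psi(d)$. Average over records. ∎

The event $E$ may depend on the whole descent. This is why we can use troughs, although they are defined in terms of the future.

### E.3 Proof of Theorem 5.4(a)

Let $E_v$ be the event that the descent is good and $v$ is a witness for its first trough $s$. By Lemma E.2(i), $\nu_s\ge\varepsilon^JN$. So Lemma E.1 gives
$$\sum_v\Pr[E_v]\ge\Omega(\lambda N)\Pr[\text{good}].$$
Let $F_v$ be the event that $v$ is starved in some round of the descent and no other client ever is. The events $F_v$ are disjoint, and each violates safety.

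Take an execution in $E_v$, and consider the rounds $d'$ with
$$(1-4\varepsilon)\frac\gamma R\le\frac{\Lambda_{d'}}{\Lambda_s}\le(1-3\varepsilon)\frac\gamma R.$$
There are $\Omega(T)$ of them. They lie in $(D_v,T^*]$, since $D_v-s\le\nu_s=o(\Lambda_s)$ and $\nu_{d'}=\Omega(N)$.

In the prolongation to $d'$, round $d'$ has at most $(1-3\varepsilon+o(1))\gamma\nu_s/R$ clients, and $v$ has probability at most $x_s\le R/((1-2\varepsilon)\nu_s)$. So $v$ is starved. The other clients keep their probabilities, and no round has fewer clients than before, so none of them is starved. Hence the prolongation lies in $F_v$. By Lemma E.2(ii), its weight is at least
$$\beta=N^{-((1-\gamma/R)g(R)+O(\varepsilon))/\theta}.$$

Lemma E.3 with $A=T$ now gives $\sum_v\Pr[F_v]\ge\Omega(\beta\lambda N)\Pr[\text{good}]$. Either the descent is unsafe with probability at least $1/2$, or $\Pr[\text{good}]\ge1/2-o(1)$. In both cases we may take $\alpha=\Omega(\min\{1,\beta\lambda N\})$. By (7), the expected holding time is $O(N/\lambda+1/(\beta\lambda^2))$. For small $\varepsilon$ this is $o(N^c)$. ∎

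### E.4 Proof of Theorem 5.4(c)

Let $\Gamma$ be a large constant. For each integer $0\le i\le\ln N/(4\ln\Gamma)$, let $s_i$ be the first round with $\nu_{s_i}\le N\Gamma^{-i}$. Let $E_{v,i}$ be the event that the descent is good and $v$ is a witness for the first trough $s\ge s_i$. By Lemma E.2(i),
$$\tfrac12\varepsilon^JN\Gamma^{-i}\le\nu_s\le N\Gamma^{-i}.$$
In particular $\nu_s\ge N^{2/3}$, so $\sum_v\Pr[E_{v,i}]\ge\Omega(\lambda\nu_{s_i})\Pr[\text{good}]$.

On $E_{v,i}$, the final probability of $v$ lies in $[\gamma/n_s,x_s]$, and hence in
$$I_i=\left[\frac{\gamma}{2}\cdot\frac{\Gamma^i}N,\ \frac{4R}{f\varepsilon^J}\cdot\frac{\Gamma^i}N\right].$$
We take $\Gamma$ so large that these intervals are disjoint. Let $F_{v,i}$ be the event that $D_v\ge T^*$ and the final probability of $v$ lies in $I_i$. For fixed $v$ these events are disjoint, so
$$\sum_i\sum_v\Pr[F_{v,i}]\le\sum_v\Pr[D_v\ge T^*]=\nu_{T^*}.\tag{10}$$

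On $E_{v,i}$ we have $s_i\le D_v<T^*$, so $D_v$ takes at most $\Lambda_{s_i}$ values. All $\Lambda_{T^*}$ prolongations to values $d'\ge T^*$ lie in $F_{v,i}$. By Lemma E.2(ii), each has weight at least
$$\beta=(\ln N)^{-(g(R)+O(\varepsilon))/(f\theta)}.$$
Since $\Lambda_{T^*}/\Lambda_{s_i}=\nu_{T^*}/\nu_{s_i}$, Lemma E.3 gives
$$\sum_v\Pr[F_{v,i}]\ge\Omega(\beta\lambda\,\nu_{T^*})\Pr[\text{good}]$$
for each of the $\Omega(\ln N)$ indices $i$. Comparing with (10), we obtain
$$\Pr[\text{good}]=O\!\left(\frac1{\beta\lambda\ln N}\right).$$
Because $f\theta>g(R)$, this is $o(1)$ for small $\varepsilon$. A single descent therefore violates safety with probability $1-o(1)$, and (7) completes the proof. ∎

### E.5 Proof of Theorem 5.4(b)

The adaptive attack removes one client every $\lceil1/\lambda\rceil$ rounds and stops as soon as a round is not busy. We now let $k_t=\lceil(1-\varepsilon)n_t\rceil$, and define $x_t$ and $y_t$ from $k_t$ as before. In a busy round, $y_t\le R$. As in (9), every ping is then heard with probability at most $a(y_t)+o(1)$.

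The attack consists of phases. A phase that starts in round $s$ *marks* the $\lfloor\varepsilon n_s\rfloor$ clients with the smallest probabilities, each of which is at most $x_s$. It then follows these rules.

- A client loses its mark when it is heard. Only unmarked clients are removed.
- If fewer than $n_{\min}$ marked clients remain, the phase *fails* and the attack stops before the next removal.
- If a round $u$ has $n_u\ge\varepsilon n_s$ and $y_u<y_s-\varepsilon$, all marks are erased and a new phase starts in round $u$.

The marked clients have total probability at most $\varepsilon R/(1-\varepsilon)$, which is less than $L$ for small $\varepsilon$. So every busy round has an unmarked client to remove, and the population never drops below $n_{\min}$. As in Lemma E.2(i), there are at most $J+1$ phases, and each starts with $n_s\ge\varepsilon^JN$. The attack ends within $O(N/\lambda)$ rounds, and unless a phase fails it ends with a round that is not busy.

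Fix a phase and let $Z$ be the number of marked clients. While $Z\ge n_{\min}$, one round lowers $\ln Z$ by at most the number of heard marked clients divided by $Z-\sigma$. The conditional mean of this decrease is at most
$$(1+o(1))\,x_s\,\big(a(y_s)+\varepsilon+o(1)\big)$$
if $n_u\ge\varepsilon n_s$, and at most $(1+o(1))x_s$ otherwise. The phase has at most $n_s\lceil1/\lambda\rceil$ rounds, and at most $\varepsilon n_s\lceil1/\lambda\rceil$ of them are of the second kind.

Since $x_sn_s\le y_s/(1-\varepsilon)$, the expected total decrease of $\ln Z$ is at most $(g(R)+O(\varepsilon))/\lambda$. As $\theta>g(R)$, for small $\varepsilon$ this is at most $(1-2\xi)\ln N$ with a constant $\xi>0$. A failure requires a decrease of $(1-o(1))\ln N$. By Markov's inequality, each phase fails with probability at most $1-\xi$, given its past.

With probability at least $\xi^{J+1}=\Omega(1)$, no phase fails and busyness is violated. The argument for (7) bounds the expected time until this happens by $O(N\ln N)$. ∎
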